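# STACKED TEST-TIME MEMORIES: DEPTH–REGRET LAWS FOR THE DELTA RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Delta-rule layer learns key-value (KV) associations with a cheap linear recurrence, but its worst-case regret grows as $\sqrt T$. Ridge memories reach logarithmic regret by inverting the key covariance. We ask how much of this gap depth removes. We study a residual stack of $L$ constant-step Delta layers in which each layer predicts the key as well as the value. In the bounded prediction game with $d$-dimensional keys, its optimal worst-case regret is $\Theta\big(dL[(T/d)^{1/(L+1)}-1]\big)$, with absolute constants. Two layers therefore give $T^{1/3}$ and three give $T^{1/4}$, on adversarial streams and without a preconditioner. In sufficiently high dimension, no key-dependent write gates improve this exponent. For power-law key spectra, we also find the exact exponent at every depth. There, $\Theta(\log\log T)$ layers are necessary and sufficient for the stack to reach the minimax rate, while linear attention of any width needs $\Omega(\log T)$ layers. Retrieval behaves differently. At every fixed depth, the error in recalling noiseless stored pairs can be linear in $T$, whereas polylogarithmic depth recovers the guarantees of ridge memory.

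## 1 INTRODUCTION

Recurrent layers such as DeltaNet keep KV associations in a matrix that is trained while the sequence is read (Schlag et al., 2021; Yang et al., 2024). Anonymous (2027) compare these memories in an online prediction game. They show that a constant-step Delta rule can have regret of order $\sqrt T$, while a ridge memory with the Vovk–Azoury–Warmuth (VAW) readout has optimal logarithmic regret. This suggests that covariance information should be built into the layer. The comparison concerns one layer, however, and practical models contain many. The design choice therefore depends on a further question: *how much regret can be removed by stacking the first-order layer instead of replacing it?*

We answer this question for a simple residual stack. Each layer uses the Delta rule to predict its entire input token from the token's key, then passes on the prediction error. Frequently observed key directions are thereby suppressed before they reach the next layer, which can safely take a larger step. We show that the regret of the stack is bounded by a Riemann sum for the log-determinant in the VAW bound, with one rectangle per layer.

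Optimizing this sum gives two laws, and we prove matching lower bounds for both. In fixed dimension, depth $L$ gives the exponent $1/(L+1)$. For power-law spectra, the exponent approaches its minimax value geometrically in $L$. We also extend the first lower bound to arbitrary key-dependent gates. The separation of Anonymous (2027) did not cover adaptive schedules even for one layer.

Finally, we show that these gains do not transfer to retrieval. A stack of any fixed depth can fail to recall its own stored pairs, although the data are noiseless and every query is an earlier key. A few layers thus replace much of the covariance inverse for prediction, but many more are needed to replace it for recall.

## 2 RELATED WORK

**First- and second-order memories.** Wang et al. (2025) describe recurrent layers as solvers of an associative regression problem. Mesa layers solve it by recursive least squares (RLS) or conjugate gradients (von Oswald et al., 2023b; 2025). Other designs add an approximate preconditioner to the Delta rule (Tumma et al., 2026; Zhou et al., 2026). Our layers use the unmodified rule. We take the prediction game, and the distinction between binding and retrieval, from Anonymous (2027).

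**Depth in in-context regression.** The idea of transforming inputs together with labels appears in GD++ (von Oswald et al., 2023a). Vladymyrov et al. (2024) and Fu et al. (2024) obtain second-order convergence across attention layers for a regression prompt. Ding et al. (2024) analyze a causal construction that changes only the values, and show that its deep limit is online gradient descent. Von Oswald et al. (2023b) use causal layers to precondition the inputs and obtain ridge regression in the many-layer limit. These works study convergence as depth grows. We bound adversarial regret at each depth, including depth two.

**Online learning and adaptive filtering.** The logarithmic benchmark is due to Vovk (2001) and Azoury and Warmuth (2001). Our one-layer energy identity is the classical one behind worst-case analyses of the Delta rule (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). The new step is to apply it to the keys and compose it across layers. One layer's output keys resemble the auxiliary Kaczmarz sequence of Kwapień and Mycielski (2001). Systolic arrays compute least squares exactly with $d$ successive elimination stages (Gentleman and Kung, 1981). Evron et al. (2022) show that a single sequence of projections can forget old equations almost completely, which is the one-layer precedent for Theorem 5.

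## 3 ASSOCIATIVE PREDICTION WITH STACKED MEMORIES

**The game.** In round $t\le T$, the learner sees $k_t\in\mathbb R^d$, predicts $\widehat v_t$, and then sees $v_t\in\mathbb R^m$. We always assume $\|k_t\|\le1$. The regret against a matrix $U$ is

$$\mathrm{Reg}_T(U)=\frac12\sum_{t=1}^T\big(\|\widehat v_t-v_t\|^2-\|Uk_t-v_t\|^2\big).$$

**Memory updates.** The input token is $x_t^{(0)}=(k_t,v_t)$. Write $x_t^{(l)}=(k_t^{(l)},v_t^{(l)})$ for the token after layer $l$. This layer has a step $\eta_l\in(0,1]$ and a state $S_{l,t}\in\mathbb R^{(d+m)\times d}$, initially zero. With $\beta_{l,t}=\eta_l\|k_t^{(l-1)}\|^2$, it computes

$$r_t^{(l)}=x_t^{(l-1)}-S_{l,t-1}k_t^{(l-1)},\qquad S_{l,t}=S_{l,t-1}+\eta_l r_t^{(l)}k_t^{(l-1)\top},\qquad x_t^{(l)}=(1-\beta_{l,t})^\theta r_t^{(l)}.\tag{1}$$

We allow $\theta\in\{\frac12,1\}$. For $\theta=1$, the output is $x_t^{(l-1)}-S_{l,t}k_t^{(l-1)}$. This is a single-head DeltaNet layer with a residual connection, linear projections, and no normalization. The choice $\theta=\frac12$ gives sharper constants.

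Each recurrence is linear in its own state, so the chunkwise algorithm of Yang et al. (2024) applies layer by layer. Storage and time per token are $O(Ld(d+m))$.

**Reading the stack.** To read a token without writing, apply $x\mapsto x-S_{l,t-1}k(x)$ for $l=1,\dots,L$, where $k(x)$ is the key part of $x$. The composition has the form

$$(q,v)\longmapsto(Mq,\ v-W_tq).\tag{2}$$

This defines the effective memory $W_t$, which answers a query $q$ with $W_tq$. Our binding prediction is

$$\widehat v_t=a_t^2\,W_tk_t,\qquad a_t=\prod_{l=1}^L(1-\beta_{l,t})^\theta.\tag{3}$$

Like the VAW gate, $a_t\in[0,1]$ depends only on the keys seen so far.

## 4 HOW MUCH REGRET DOES EACH LAYER REMOVE?

### 4.1 ONE RECTANGLE PER LAYER

Define

$$s_l=\sum_{j\le l}\eta_j,\qquad \Sigma=\sum_{t=1}^Tk_tk_t^\top,\qquad \varphi(s)=\operatorname{Tr}\big[\Sigma(I+s\Sigma)^{-1}\big].$$

**Theorem 1 (Regret of a Delta stack).** *If $\|v_t\|\le B$, then for every stream and every $U$,*

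$$\mathrm{Reg}_T(U)\le\frac{\|U\|_{\mathrm F}^2}{2s_L}+\theta B^2\sum_{l=1}^L(s_l-s_{l-1})\,\varphi(s_{l-1}).\tag{4}$$

Appendix B.1 contains the proof.

**Interpretation.** The sum is a left Riemann sum for $\int_0^{s_L}\varphi(s)\,ds=\log\det(I+s_L\Sigma)$. For $\theta=\frac12$, refining the partition gives exactly the VAW bound with ridge parameter $1/s_L$.

**Why it holds.** One layer leaves no more residual energy than the ridge objective with penalty $1/\eta_l$. These comparisons compose by adding steps, so $l$ layers compete with penalty $1/s_l$. Applied to the values, this bounds the final residual. Applied to the keys, it shows that layer $l$ receives total squared key norm at most $\varphi(s_{l-1})$. That quantity determines the cost of the layer's step.

### 4.2 THE LAW IN THE BOUNDED GAME

In the *bounded game*, $m=1$, $|v_t|\le1$, and the comparator has norm at most $\sqrt d$. For $T\ge2d$, its minimax regret is $\Theta(d\log(T/d))$ (Anonymous, 2027, Theorem 2).

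Let $\mathfrak R_L$ be the infimum of worst-case regret over stacks of depth $L$. The infimum ranges over the steps, over $\theta$, and over all predictions $g_tW_tk_t$ in which $g_t\in[0,1]$ is a function of $k_1,\dots,k_t$.

**Theorem 2 (Depth–regret law).** *Let $T\ge4d$, $L\ge1$, and $\rho=(T/d)^{1/(L+1)}$. In the bounded game,*

$$\frac{dL(\rho-1)}{5120}\le\mathfrak R_L\le4\,dL(\rho-1).\tag{5}$$

*The upper bound holds for either $\theta$, with prediction (3) and $s_l=(\rho^l-1)d/T$.*

Appendix B.3 contains the proof.

At fixed depth the rate is $d^{L/(L+1)}T^{1/(L+1)}$, so the $\sqrt T$ barrier already falls at $L=2$. The minimax order is reached exactly when $L=\Omega(\log(T/d))$.

### 4.3 THE LAW FOR POWER-LAW KEYS

Far fewer layers are needed when the key spectrum decays. Fix $\alpha>1$. In the *power-law game*, $m=1$, $|v_t|\le1$, the comparator has norm at most one, and the $i$th largest eigenvalue of $\Sigma$ is at most $Ti^{-\alpha}$. The dimension and the order of the keys are unrestricted.

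**Theorem 3 (Geometric convergence of the exponent).** *Let $\alpha_L=\alpha\big(1-(1-1/\alpha)^L\big)$. In the power-law game, for all $T,L\ge1$,*

$$\frac{1}{5000}\,T^{1/(1+\alpha_L)}\le\mathfrak R_L\le C_\alpha T^{1/(1+\alpha_L)},\tag{6}$$

*where $C_\alpha$ depends only on $\alpha$. Every causal forecaster has worst-case expected regret at least $T^{1/(1+\alpha)}/112$.*

Appendix B.4 contains the proof.

**Interpretation.** For $\alpha=2$, the successive exponents are $\frac12,\frac25,\frac4{11},\frac8{23},\dots$, with limit $\frac13$. In general, the stack is within a constant factor of minimax exactly when

$$L\ge\frac{\log\log T}{\log\frac{\alpha}{\alpha-1}}-O(1).$$

### 4.4 ADAPTIVE GATES CANNOT REPLACE A LAYER

Let $\widetilde x^{(l)}$ be the current token read through the first $l$ layers before any write, and let $\widetilde k^{(l)}$ be its key part. An *adaptive stack* writes

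$$S_{l,t}=S_{l,t-1}+\beta_{l,t}\,\frac{\widetilde x^{(l)}\,\widetilde k^{(l-1)\top}}{\|\widetilde k^{(l-1)}\|^2}\tag{7}$$

with deterministic causal gates $\beta_{l,t}\in[0,1]$. The gate and the update are zero when $\widetilde k^{(l-1)}=0$. Rescaling a token by a nonzero scalar leaves this update unchanged. The class therefore includes Eq. 1, step schedules, and scalar normalization between layers.

**Theorem 4 (Lower bound for adaptive gates).** *Let $d\ge d_0:=(3^{L+1}-1)/2$ and $\rho=(T/d)^{1/(L+1)}\ge144L^2$. Suppose the write gates and the output gate $g_t\in[0,1]$ are arbitrary functions of $k_1,\dots,k_t$. Then the worst-case regret in the bounded game is at least*

$$\frac{d\rho}{4608\,L^2\,3^{L+1}}.\tag{8}$$

Appendix B.5 contains the proof.

**Why it holds.** The adversary builds each key from $L+1$ components of decreasing size. It chooses them from the current states so that each layer can remove only one more scale. The weakest direction then remains unlearned. Each key is repeated with noisy values, so the stack must either keep its bias or fit the noise.

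## 5 WHEN DOES A STACK SUPPORT RETRIEVAL?

### 5.1 NO FIXED DEPTH GUARANTEES RECALL

We freeze the memory and ask for every stored pair once. The *recall error* is

$$\mathrm{Rec}_T=\sum_{t=1}^T\|W_{T+1}k_t-v_t\|^2.$$

These queries satisfy the prefix coverage condition of Anonymous (2027) with constant one. On noiseless data with a unit-norm target, RLS with ridge parameter one has $\mathrm{Rec}_T\le\frac14$.

**Theorem 5 (Linear recall error).** *Let $d\ge d_0$ and $T\ge2^{8L}$. For every adaptive stack of depth $L$, even one whose gates depend on values, there is a stream with $v_t=\langle u,k_t\rangle$ and $\|u\|=1$ on which*

$$\mathrm{Rec}_T\ge2^{-30L^2}\,T.\tag{9}$$

Appendix C.1 contains the proof.

A fixed number of layers can thus make the regret exponent as small as desired, while the recall exponent stays equal to one.

### 5.2 POLYLOGARITHMIC DEPTH RECOVERS THE RIDGE STATE

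Let $F_t(U)=\lambda\|U\|_{\mathrm F}^2+\sum_{j<t}\|Uk_j-v_j\|^2$ and $A_{t-1}=\lambda I+\sum_{j<t}k_jk_j^\top$.

**Proposition 1 (Retrieval from a deep stack).** *Take $\theta=\frac12$, $\lambda\ge1$, $0<\delta\le1$, and $s_l=[(1+T/\lambda)^{l/L}-1]/T$. Suppose*

$$L\ge8\delta^{-2}\big(1+\lceil\log_2d\rceil\big)^2\big(1+\log(1+T/\lambda)\big)^2.$$

*Then $F_t(W_t)\le(1+\delta^2)\min_UF_t(U)$ for every stream and every $t\le T+1$.*

*Suppose also that $v_j=U^\star k_j+\xi_j$, with fixed keys and uncorrelated mean-zero noises of covariance $\sigma^2I_m$. Then every fixed query satisfies*

$$\mathbb E\|(W_t-U^\star)q\|^2\le(1+\delta)^2\big(\lambda\|U^\star\|_{\mathrm{op}}^2+m\sigma^2\big)\,q^\top A_{t-1}^{-1}q.\tag{10}$$

Appendix C.2 contains the proof. Apart from the factor $(1+\delta)^2$, Eq. 10 is the leverage bound that Anonymous (2027) prove for exact RLS.

## 6 OTHER WIRINGS AND A CHANGING TARGET

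**Depth does not help if the keys are left unchanged.** Consider a network that is linear in the values and starts from zero states. Suppose its keys, queries, and gates are fixed functions of the current raw key. At any depth and width, its worst-case regret is at least $\sqrt T/64$ for $T\ge4$, in either game (Appendix D.1).

**Additive writes need many more layers.** A predictor of degree $p\ge1$ in the keys has worst-case regret at least $T/(24p^2)$ in either game (Appendix D.2). A network of $L$ unnormalized linear-attention layers has degree at most $3^L$, whatever its width and weights. It therefore has linear regret at fixed depth. In the power-law game it needs $\Omega(\log T)$ layers to be minimax, exponentially more than the Delta stack.

**Forgetting replaces the horizon by the memory length.** Multiply every state by $\gamma=1-1/H$ at the start of each round, as in Gated DeltaNet (Yang et al., 2025). Let $H\ge4d$, and use the steps and $\rho$ of Theorem 2 with $H$ in place of $T$. Suppose $\|v_t\|\le B$ and $\|U_t\|_{\mathrm F}\le D$. The regret against the moving comparator $U_t$ is then at most

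$$\Big(1+\frac TH\Big)\big[\rho D^2+\theta B^2dL(\rho-1)\big]+(D+B)H\sum_{t=2}^T\|U_t-U_{t-1}\|_{\mathrm F}.\tag{11}$$

No noise model or excitation condition is needed (Appendix D.3).

## 7 DISCUSSION AND LIMITATIONS

The upper bounds show that single-layer comparisons can substantially understate what a Delta network achieves. They also specify a design: let each layer subtract its prediction of the key, and increase the steps with depth.

The matching lower bounds concern the residual wiring in Eqs. 1 and 7. They do not cover arbitrary multi-head networks with feed-forward blocks. Some restriction is necessary, since $d$ heads can expose the whole covariance to a tokenwise solver. Theorem 4 excludes value-dependent gates and state decay, and it needs dimension exponential in $L$. For retrieval, the required depth lies between $\Omega(\sqrt{\log T})$ in high dimension and $O(\log^2d\,\log^2T)$, and we have not closed this gap.

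All results assume exact arithmetic. We report no experiments and do not claim that training finds these weights.

## 8 CONCLUSION

We determined the worst-case regret of residual Delta stacks at every depth, for both bounded dimension and power-law spectra. Each added layer improves the exponent. Exact ridge memory nevertheless keeps an advantage in recall that no fixed number of these layers removes.

## A CLASSIFICATION OF STACKED MEMORIES

The table lists worst-case regret under the assumptions of the corresponding statements.

| Memory | Bounded game | Power-law game |
|---|---|---|
| Linear attention, depth $L$ | $\Omega(T/9^L)$ | $\Omega(T/9^L)$ |
| Delta layers on raw keys | $\Omega(\sqrt T)$ | $\Omega(\sqrt T)$ |
| Constant-step stack | $\Theta\big(dL[(T/d)^{1/(L+1)}-1]\big)$ | $\Theta_\alpha\big(T^{1/(1+\alpha_L)}\big)$ |
| Stack with key-dependent gates | $\Theta_L\big(d(T/d)^{1/(L+1)}\big)$ | $O_\alpha\big(T^{1/(1+\alpha_L)}\big)$ |
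| Best causal forecaster | $\Theta(d\log(T/d))$ | $\Theta_\alpha\big(T^{1/(1+\alpha)}\big)$ |

## B PREDICTION: PROOFS

Let $M_l$ be the identity minus the key rows of the current state of layer $l$. Put $M^{[l]}=M_l\cdots M_1$ and $M^{[0]}=I$, so that $M=M^{[L]}$ in Eq. 2. A write whose input key has unit direction $\widehat z$ acts by

$$M_l\leftarrow M_l(I-\beta_{l,t}\widehat z\widehat z^\top).\tag{B.1}$$

By induction, every $M_l$ is a contraction, every $k_t^{(l)}$ has norm at most one, and the gates in Eq. 1 lie in $[0,1]$.

### B.1 Proof of Theorem 1

**One layer.** Fix $l$, $z\in\mathbb R^{d+m}$, and $u\in\mathbb R^d$. Put

$$\kappa_t=k_t^{(l-1)},\qquad y_t=\langle z,x_t^{(l-1)}\rangle,\qquad w_t=S_{l,t}^\top z,\qquad f_t=y_t-\langle w_{t-1},\kappa_t\rangle.$$

Then $w_t=w_{t-1}+\eta_lf_t\kappa_t$. Expanding the square gives

$$\frac{\|w_t-u\|^2-\|w_{t-1}-u\|^2}{\eta_l}=(y_t-\langle u,\kappa_t\rangle)^2-(1-\beta_{l,t})f_t^2-\langle w_{t-1}-u,\kappa_t\rangle^2.\tag{B.2}$$

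Define $\mathcal Q_l(z)=\sum_t\langle z,x_t^{(l)}\rangle^2$. Since $\theta\ge\frac12$, we have $\mathcal Q_l(z)\le\sum_t(1-\beta_{l,t})f_t^2$. Summing Eq. B.2 yields

$$\mathcal Q_l(z)\le\mathcal Q_{l-1}\big(z-(u,0)\big)+\|u\|^2/\eta_l.\tag{B.3}$$

**Composition.** Apply Eq. B.3 at layers $j=l,\dots,1$, using the vector $\eta_ju/s_l$ at layer $j$. These vectors sum to $u$, and their penalties sum to $\|u\|^2/s_l$. Hence

$$\mathcal Q_l(z)\le\mathcal Q_0\big(z-(u,0)\big)+\|u\|^2/s_l.\tag{B.4}$$

Take $z=(0,e_i)$ and $u=U^\top e_i$, and sum over $i$. This gives

$$\sum_t\|v_t^{(L)}\|^2\le\sum_t\|v_t-Uk_t\|^2+\|U\|_{\mathrm F}^2/s_L.\tag{B.5}$$

Next take $z=(y,0)$ and $u=s_l\Sigma(I+s_l\Sigma)^{-1}y$ for arbitrary $y\in\mathbb R^d$. This gives

$$\sum_tk_t^{(l)}k_t^{(l)\top}\preceq\Sigma(I+s_l\Sigma)^{-1},\tag{B.6}$$

which also holds for $l=0$.

**Readout.** By linearity of the read maps, $v_t^{(L)}=a_t(v_t-W_tk_t)$. Thus $v_t-\widehat v_t=(1-a_t^2)v_t+a_tv_t^{(L)}$, and Cauchy–Schwarz gives

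$$\|v_t-\widehat v_t\|^2\le(1-a_t^2)\|v_t\|^2+\|v_t^{(L)}\|^2.$$

We have $1-a_t^2\le2\theta\sum_l\beta_{l,t}$. Taking traces in Eq. B.6 gives $\sum_t\beta_{l,t}\le\eta_l\varphi(s_{l-1})$. Sum over $t$ and apply Eq. B.5. ∎

### B.2 Repeated keys

Call a run of rounds with the same key an *epoch*. The lower bounds use the following facts.

**Lemma 1.** *Every adaptive stack has these properties.*

1. *With $\pi_t=\prod_l(1-\beta_{l,t})$, we have $W_{t+1}k_t=\pi_tW_tk_t+(1-\pi_t)v_t$.*
2. *An epoch changes each $M_l$ by a single update of the form B.1. Its gate lies in $[0,1]$, and its direction is that of $M^{[l-1]}k$ at the start of the epoch.*
3. *Substreams whose keys lie in orthogonal subspaces read and write separate parts of the states.*
4. *If $v_t=\langle u,k_t\rangle$ for all $t$, then $u^\top-W_t=u^\top M$.*

*Proof.* After update (7), layer $l$ maps $\widetilde x^{(l-1)}$ to $(1-\beta_{l,t})\widetilde x^{(l)}$. Reading the same token again through $l$ layers therefore gives $\prod_{j\le l}(1-\beta_{j,t})\,\widetilde x^{(l)}$. The value part proves claim 1.

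The key part shows that each layer's input keeps its direction throughout an epoch, unless it becomes zero. Factors $I-\beta\widehat z\widehat z^\top$ with a common direction multiply to a factor of the same form. This proves claim 2.

Claim 3 follows by induction, since every intermediate key stays in the subspace of its substream. For claim 4, induction shows that the value row of each state is $u^\top$ times its key rows. Reading $(q,\langle u,q\rangle)$ then gives $(Mq,\langle u,Mq\rangle)$. Compare this with Eq. 2. ∎

Now consider a constant-step stack. Present $be_i$ for $N$ rounds on an unused coordinate, where $0<b\le1$. Use values $\tau b+\xi_t/2$, where $0<\tau\le\frac12$ and the $\xi_t$ are independent uniform signs. Number these rounds from one. Against a comparator with $u_i=\tau$, round $t$ contributes expected regret

$$\Delta_t=\tfrac12\mathbb E(\widehat v_t-\tau b)^2.$$

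**Lemma 2.** *For any key-dependent output gate $g_t\in[0,1]$:*

1. *If $b=1$ and $\tau=\frac12$, then $\Delta_t\ge1/(8t)$.*
2. *If $b=1$, $t>5/\eta_l$, and $s_{l-1}t\le\frac12$, then $\Delta_t\ge\frac14\min\{\tau^2,\eta_l/80\}$.*
3. *If $s_Lb^2N\le\frac12$, then $\Delta_t\ge\tau^2b^2/8$.*

*Proof.* By Lemma 1, $W_tk_t=\sum_{j<t}c_jv_j$ with deterministic $c_j\ge0$. The last $w$ coefficients sum to $1-\prod_{j=t-w}^{t-1}\pi_j$. With $\chi=g_t\sum_jc_j\le g_t$,

$$2\Delta_t=\tau^2b^2(1-\chi)^2+\tfrac14g_t^2\sum_jc_j^2.$$

We use $X(1-g)^2+Yg^2\ge XY/(X+Y)\ge\frac12\min\{X,Y\}$ for $X,Y>0$.

Claim 1 is immediate for $t=1$. For $t>1$, it follows from $g_t^2\sum_jc_j^2\ge\chi^2/(t-1)$.

For claim 2, every gate satisfies $\beta_{l',j}\le\eta_{l'}$. Eqs. 1 and B.1 therefore give $\|k_j^{(l-1)}\|\ge1-s_{l-1}j\ge\frac12$ for $j\le t$, so $\beta_{l,j}\ge\eta_l/4$. The last $w=\lceil4/\eta_l\rceil\le5/\eta_l$ coefficients sum to at least $1-e^{-1}>\frac12$. Hence $\sum_jc_j^2\ge\eta_l/20$, and $2\Delta_t\ge\tau^2(1-g_t)^2+g_t^2\eta_l/80$.

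For claim 3, $\chi\le\sum_{l,j}\beta_{l,j}\le s_Lb^2N\le\frac12$. ∎

Below, streams shorter than $T$ are padded with zero tokens, which change neither the states nor the regret. A lower bound in expectation over the signs implies the same bound for some fixed stream.

### B.3 Proof of Theorem 2

Put $n=T/d$.

**Upper bound.** Since $\operatorname{Tr}\Sigma\le T$, Jensen's inequality gives $\varphi(s)\le dn/(1+sn)$. The chosen steps satisfy $\eta_l=\rho^{l-1}(\rho-1)/n\le\frac14$ and $\eta_l\varphi(s_{l-1})\le d(\rho-1)$. Also $\rho^L\ge\sqrt n\ge2$, so $1/(2s_L)\le\rho$. Theorem 1 gives

$$\mathrm{Reg}_T(U)\le\rho\|U\|_{\mathrm F}^2+\theta B^2dL(\rho-1).\tag{B.7}$$

Finally, $L(\rho-1)\ge L\log\rho\ge\log2$ implies $\rho\le3L(\rho-1)$.

**Lower bound.** Run the experiment of Lemma 2 on all $d$ coordinates, with $\tau=\frac12$ and $N=\lfloor n\rfloor$. Claim 1 gives regret at least $\frac d8\log n$. If $\rho\le50$, then $L(\rho-1)\le13L\log\rho\le13\log n$, which suffices.

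Suppose $\rho>50$. Define

$$\nu_l=1+ns_l,\qquad \psi_l=\frac{\nu_l}{\nu_{l-1}}-1=\frac{n\eta_l}{\nu_{l-1}},\qquad I_l=\Big(\frac5{\eta_l},\ \frac{n}{2\nu_{l-1}}\Big].\tag{B.8}$$

If $\psi_l\ge24$, then $I_l$ contains at least $(\psi_l/2-6)/\eta_l\ge\psi_l/(4\eta_l)$ integers, all at most $N$. The intervals are disjoint, because $n/\nu_{l'-1}\le1/\eta_l$ for $l'>l$. Claim 2 gives $\Delta_t\ge\eta_l/320$ on $I_l$. The stream with $b=1$ thus has expected regret at least

$$\frac d{1280}\sum_{l\le L:\ \psi_l\ge24}\psi_l.$$

For a second stream, take $b^2=1/(2\nu_L)$ and put $\psi_{L+1}=n/\nu_L$. Claim 3 gives expected regret at least $d\psi_{L+1}/128$.

Since $\psi_{L+1}\prod_{l\le L}(1+\psi_l)=n$, the arithmetic–geometric mean inequality gives

$$\psi_{L+1}+\sum_{l\le L:\ \psi_l\ge24}\psi_l\ \ge\ (L+1)\rho-25L\ \ge\ L\rho/2.$$

One of the two streams therefore has expected regret at least $dL\rho/5120$. ∎

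### B.4 Proof of Theorem 3

Put $\zeta=1-1/\alpha$, so that $\alpha_L=\sum_{j=0}^{L-1}\zeta^j$. Use the notation of Eq. B.8 with $n=T$.

**Upper bound.** Let $\nu=1+sT$. Splitting the following sum at $\lceil\nu^{1/\alpha}\rceil$ gives

$$\varphi(s)\le\sum_{i\ge1}\frac T{\max\{i^\alpha,\nu\}}\le c_\alpha T\nu^{-\zeta},\qquad c_\alpha=2+\frac1{\alpha-1}.$$

Let $Z=T^{1/(1+\alpha_L)}$, and choose recursively

$$\eta_l=\min\big\{1,\ 2^{l-L}Z\nu_{l-1}^\zeta/T\big\}.$$

The sum in Eq. 4 is then at most $2c_\alpha Z$. If some step equals one, then $1/s_L\le1\le Z$. Otherwise $\nu_l-1\ge2^{l-L}Z\nu_{l-1}^\zeta$ for all $l$. Iterating and using $\sum_jj\zeta^j\le\alpha^2$ gives

$$Ts_L=\nu_L-1\ge2^{-\alpha^2}Z^{\alpha_L}.$$

Thus $1/s_L\le2^{\alpha^2}Z$, and Theorem 1 gives the upper bound.

**All forecasters.** Let $J=\lfloor T^{1/(1+\alpha)}\rfloor$. Present each of $J$ basis keys $J$ times, which respects the spectral condition. Draw independent uniform signs for $u_i=\pm\tau$, where $\tau=1/(2\sqrt J)$. Draw values in $\{\pm1\}$ with mean $u_i$.

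The two possible laws of one value have divergence $\tau\log\frac{1+\tau}{1-\tau}\le1/J$. By Pinsker's inequality, each prediction misses the sign of $u_i$ with probability at least $\frac12(1-2^{-1/2})>\frac17$. The expected regret is at least $J^2\tau^2/14=J/56\ge T^{1/(1+\alpha)}/112$.

**Stacks.** Let $\mathcal W$ be the worst-case regret of a given stack. Apply claim 3 of Lemma 2 on one coordinate, with $N=T$, $\tau=\frac12$, and $b^2=1/(2\nu_L)$. It gives $\nu_L\ge T/(64\mathcal W)$. Let $l_*\ge0$ be the first index with $\nu_{l_*}\ge T/(64\mathcal W)$.

Fix $1\le l\le l_*$ and suppose $\psi_l\ge24$. Use $J=\lfloor\nu_{l-1}^{1/\alpha}\rfloor$ coordinates, with $b=1$, $\tau=1/(2\sqrt J)$, and $N=\lfloor T/(2\nu_{l-1})\rfloor$. This stream is admissible because $N\le TJ^{-\alpha}$. The interval $I_l$ contains at least $T/(4\nu_{l-1})$ integers, so claim 2 gives

$$\mathcal W\ge\min\Big\{\frac T{64\nu_{l-1}},\ \frac{J\psi_l}{1280}\Big\}.$$

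The first term exceeds $\mathcal W$ by the choice of $l_*$. Hence, for every $1\le l\le l_*$,

$$\psi_l\le\max\big\{24,\ 2560\,\mathcal W\nu_{l-1}^{-1/\alpha}\big\}.$$

The bound for all forecasters gives $T\le(112\mathcal W)^{1+\alpha}$. Together with $\nu_{l-1}<T/(64\mathcal W)$, this implies $\nu_{l-1}^{1/\alpha}\le200\mathcal W$. Therefore $\nu_l=(1+\psi_l)\nu_{l-1}\le5000\,\mathcal W\nu_{l-1}^\zeta$.

Since $\nu_0=1$ and $5000\mathcal W\ge1$, iteration gives $\nu_{l_*}\le(5000\mathcal W)^{\alpha_L}$. Thus $T\le64\mathcal W\nu_{l_*}\le(5000\mathcal W)^{1+\alpha_L}$. ∎

### B.5 Proof of Theorem 4

The main step keeps one direction unlearned, whatever the gates do.

**Lemma 3 (A protected direction).** *Let $R\ge1$ be an integer and $\epsilon=1/(12L\sqrt R)$. In dimension $d_0$, there is a unit vector $e_*$ with the following property. At the start of each of $R$ epochs, one can choose a key $k$ from the current matrices $M_1,\dots,M_L$ so that*

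$$\|k\|\le1,\qquad\langle e_*,k\rangle=\tfrac12\epsilon^L,\qquad\langle e_*,Mk\rangle\ge\tfrac38\epsilon^L.$$

*This holds for all epoch lengths and all gates in $[0,1]$.*

*Proof.* Decompose $\mathbb R^{d_0}=V_0\oplus\dots\oplus V_L$ orthogonally, with $\dim V_j=3^{L-j}$. Let $e_*$ span $V_L$, and let $P_l$ project onto $V_l\oplus\dots\oplus V_L$. We show by induction that after $r\le R$ epochs,

$$\|P_l(I-M_l)\|_{\mathrm F}^2\le9r\epsilon^2\le\frac1{16L^2},\qquad1\le l\le L.\tag{B.9}$$

This holds initially. Suppose it holds now. From $P_l=P_lP_{l-1}$ and

$$P_l(I-M^{[l]})=P_l(I-M^{[l-1]})+P_l(I-M_l)M^{[l-1]},$$

we obtain

$$\|P_l(I-M^{[l]})\|_{\mathrm{op}}\le\frac l{4L}\le\frac14.\tag{B.10}$$

*Choosing the components.* For each $j<L$, choose a unit vector $y_j\in V_j$ with

$$P_{l+1}M^{[l]}y_j=0\quad(j\le l<L),\qquad\langle e_*,My_j\rangle=0.\tag{B.11}$$

These are $1+\sum_{i>j}(i-j)3^{L-i}$ linear conditions. For $j=L-1$, there are two conditions in dimension three. For smaller $j$, there are at most $1+\frac343^{L-j}<3^{L-j}$. A solution therefore exists. Put $y_L=e_*$.

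Choose the signs of $y_1,\dots,y_{L-1}$ in order, making each new cross term nonnegative, so that

$$\Big\|M^{[l]}\sum_{j\le l}\epsilon^jy_j\Big\|\ge\epsilon^l\|M^{[l]}y_l\|\ge\tfrac34\epsilon^l,\qquad0\le l<L.$$

The last inequality uses Eq. B.10. Set $k=\frac12\sum_{j=0}^L\epsilon^jy_j$. Its three stated properties follow from orthogonality and Eqs. B.10 and B.11.

*Preserving the invariant.* The tail $\sum_{j>l}\epsilon^jy_j$ has norm at most $\frac32\epsilon^{l+1}\le\frac14\epsilon^l$. For $l<L$, it follows that

$$\|M^{[l]}k\|\ge\tfrac14\epsilon^l,\qquad\|P_{l+1}M^{[l]}k\|\le\tfrac34\epsilon^{l+1}.$$

Hence the unit input direction $\widehat z$ of each layer $l$ satisfies $\|P_l\widehat z\|\le3\epsilon$.

By Lemma 1, the epoch changes $X=P_l(I-M_l)$ only on the line through $\widehat z$. It replaces $X\widehat z$ by $(1-\beta)X\widehat z+\beta P_l\widehat z$ for some $\beta\in[0,1]$. By convexity, $\|X\|_{\mathrm F}^2$ grows by at most $\|P_l\widehat z\|^2\le9\epsilon^2$. ∎

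To prove the theorem, set

$$R=\lfloor\rho/(144L^2)\rfloor,\qquad N=8\epsilon^{-2L}=8(144L^2R)^L,\qquad J=\lfloor d/d_0\rfloor.$$

Run Lemma 3 successively in $J$ orthogonal subspaces, with epochs of length $N$. The total length is $JRN\le d(144L^2R)^{L+1}\le T$.

Let $u$ equal $e_*/2$ in each subspace, and let $v_t=\langle u,k_t\rangle+\xi_t/2$ with independent uniform signs. Because the gates depend only on keys, both gates and keys are deterministic. The state $W_t$ is linear in the values, so its mean is the noiseless state.

Consider a round in an epoch with key $k$, and let $M$ be the key map at the start of that epoch. Let $\Pi$ be the product of the earlier factors $\pi_j$ in the epoch, and put $\chi=g_t(1-\Pi)$. Lemmas 1 and 3 give

$$\langle u,k\rangle-\mathbb E\widehat v_t=(1-g_t)\langle u,k\rangle+g_t\Pi\langle u,Mk\rangle\ge\tfrac3{16}\epsilon^L(1-\chi).$$

The coefficients of the current epoch's values in $\widehat v_t$ sum to $\chi$, so $\operatorname{Var}\widehat v_t\ge\chi^2/(4N)$. Since $(\frac3{16}\epsilon^L)^2\ge1/(4N)$, the round contributes expected regret at least

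$$\frac{(1-\chi)^2+\chi^2}{8N}\ge\frac1{16N}.$$

The total is at least $JR/16$. Finally, $J\ge d/3^{L+1}$ and $R\ge\rho/(288L^2)$. ∎

## C RETRIEVAL: PROOFS

### C.1 Proof of Theorem 5

Run Lemma 3 with $R=2^{8L}$, epochs of length $N=\lfloor T/R\rfloor$, and noiseless values from $u=e_*$. Call the epoch keys $\kappa_1,\dots,\kappa_R$. Since $144L^2\le2^{8L}$, we have $\epsilon^{-2}\le2^{16L}$.

Put $\mu=\epsilon^{2L}/16$ and $G_j=\mu I+\sum_{i<j}\kappa_i\kappa_i^\top$, acting on $\mathbb R^{d_0}$. Some $j\le R$ satisfies $\kappa_j^\top G_j^{-1}\kappa_j\le1$. Otherwise each key would more than double the determinant, giving the contradiction

$$R<d_0\log_2(1+R/\mu)\le4^L(L+1)\,16L\le2^{8L}.$$

Here we used $d_0\le4^L$ and $1+R/\mu\le\epsilon^{-2(L+1)}$.

Stop the stream just before epoch $j$ and pad it with zero tokens. By causality, the earlier gates are unchanged. By Lemma 1, the final error vector is $y=u-W_{T+1}^\top=M^\top e_*$, with $\|y\|\le1$. Lemma 3 and Cauchy–Schwarz give

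$$\tfrac9{64}\epsilon^{2L}\le\langle y,\kappa_j\rangle^2\le y^\top G_jy\le\mu+\sum_{i<j}\langle y,\kappa_i\rangle^2.$$

Each earlier key was stored $N\ge T/(2R)$ times. Therefore

$$\mathrm{Rec}_T\ge\tfrac5{64}N\epsilon^{2L}\ge2^{-5-8L-16L^2}T\ge2^{-30L^2}T.\qquad∎$$

### C.2 Proof of Proposition 1

We use a rank version of the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 4.** *If $G\succeq0$ has rank at most $d$, then its upper triangular part, including the diagonal, has operator norm at most $\Lambda\|G\|_{\mathrm{op}}$, where $\Lambda=1+\lceil\log_2d\rceil$.*

*Proof.* In an interval of indices, choose a pivot $p$ so that the indices strictly on either side carry at most half of the interval's trace. The upper triangle splits into the rectangle $\{(t,j):t\le p\le j\}$ and the triangles of the two sides. Repeat this for $\lceil\log_2d\rceil$ generations.

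Rectangles of one generation use disjoint rows and disjoint columns, so together they have norm at most $\|G\|_{\mathrm{op}}$. Each remaining diagonal block has trace at most $\operatorname{Tr}G/d\le\|G\|_{\mathrm{op}}$. This trace bounds the Frobenius norm of the block's triangle. ∎

**The ridge objective.** Restrict all sums to rounds before $t$. Put $\mathcal H=\log(1+T/\lambda)$ and $\epsilon=e^{\mathcal H/L}-1$. The assumption on $L$ gives $\epsilon\le\sqrt2\,\mathcal H/L\le\frac12$.

Let $G$ be the Gram matrix of the input keys of layer $l$. Eq. B.6 gives

$$\eta_l\|G\|_{\mathrm{op}}\le\frac{\eta_lT}{1+s_{l-1}T}=\epsilon.$$

In particular, every gate is at most $\epsilon$.

Sum Eq. B.2 with $u$ equal to the final weight $w=S_{l,t-1}^\top z$. Since $\langle w_{j-1}-w,\kappa_j\rangle=-\eta_l\sum_{i\ge j}G_{ji}f_i$, Lemma 4 bounds the sum of the last squares by

$$\Lambda^2\epsilon^2\sum_jf_j^2\le2\Lambda^2\epsilon^2\mathcal Q_l(z).$$

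For $\theta=\frac12$, we have $\mathcal Q_l(z)=\sum_j(1-\beta_{l,j})f_j^2$. We thus obtain a converse to Eq. B.3:

$$\mathcal Q_{l-1}\big(z-(w,0)\big)+\|w\|^2/\eta_l\le(1+2\Lambda^2\epsilon^2)\,\mathcal Q_l(z).\tag{C.1}$$

Set $z_L=(0,e_i)$, $w^{(l)}=S_{l,t-1}^\top z_l$, and $z_{l-1}=z_l-(w^{(l)},0)$. These steps apply the transposes of the read maps, so $z_0=(-W_t^\top e_i,e_i)$ and $W_t^\top e_i=\sum_lw^{(l)}$. Since $s_L=1/\lambda$, Cauchy–Schwarz gives $\lambda\|W_t^\top e_i\|^2\le\sum_l\|w^{(l)}\|^2/\eta_l$.

Iterate Eq. C.1, sum over $i$, and apply Eq. B.5. The result is

$$F_t(W_t)\le e^{2L\Lambda^2\epsilon^2}\min F_t\le e^{\delta^2/2}\min F_t\le(1+\delta^2)\min F_t.$$

**Queries.** Let $W^\circ$ minimize $F_t$. Put $A=A_{t-1}$ and $h=q^\top A^{-1}q$. Since $F_t(W_t)-F_t(W^\circ)=\|(W_t-W^\circ)A^{1/2}\|_{\mathrm F}^2$,

$$\|(W_t-W^\circ)q\|^2\le\delta^2h\min F_t.$$

Write $(W_t-W^\circ)q=\sum_jc_jv_j$, where the scalars $c_j$ depend only on the keys and the query. Let $K$ have the past keys as rows. For an arbitrary vector $v$ of scalar values, the last inequality reads

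$$(c^\top v)^2\le\delta^2h\,v^\top(I+KK^\top/\lambda)^{-1}v.$$

Taking $v=(I+KK^\top/\lambda)c$ gives $\|c\|^2+\|K^\top c\|^2/\lambda\le\delta^2h$.

Now put $\Gamma=\lambda\|U^\star\|_{\mathrm{op}}^2+m\sigma^2$. Under the noise model,

$$\mathbb E\|(W_t-W^\circ)q\|^2=\|U^\star K^\top c\|^2+m\sigma^2\|c\|^2\le\delta^2\Gamma h,$$

$$\mathbb E\|(W^\circ-U^\star)q\|^2=\lambda^2\|U^\star A^{-1}q\|^2+m\sigma^2\|KA^{-1}q\|^2\le\Gamma h.$$

The triangle inequality in $L^2$ proves Eq. 10. ∎

## D OTHER WIRINGS AND CHANGING TARGETS: PROOFS

### D.1 Layers on raw keys

On the constant key $e_1$, the network is a linear time-invariant system. Hence $\widehat v_t=\sum_{1\le j<t}c_jv_{t-j}$ for fixed coefficients. With $v_t=(1+\xi_t)/2$ and independent uniform signs, round $t$ contributes expected regret

$$\frac18\Big(1-\sum_{j<t}c_j\Big)^2+\frac18\sum_{j<t}c_j^2$$

against $u=e_1/2$. Let $w=\lceil\sqrt T\rceil$. If $\sum_{j<t}c_j\le\frac12$ for all $t\le w$, the first terms sum to at least $w/32$. Otherwise, Cauchy–Schwarz gives $\sum_{j<w}c_j^2\ge1/(4\sqrt T)$. There are at least $T/2$ rounds with $t\ge w$, and they contribute at least $\sqrt T/64$. ∎

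### D.2 Polynomial predictors

Suppose $\widehat v_t$ has degree at most $p$ in $k_1,\dots,k_t$, with arbitrary dependence on $t$ and on earlier values. Let $\mathcal W$ be its worst-case regret. Take $k_t=b\xi_te_1$ and $v_t=\mu\xi_t$, with independent uniform signs and $\mu=1/(2p)$.

The expected total loss $f(b)$ is a polynomial of degree at most $2p$. At $b=0$ the current sign is hidden, so $f(0)\ge T\mu^2/2$. For $\mu\le|b|\le1$, the comparator $(\mu/b)e_1$ has zero loss, so $0\le f(b)\le\mathcal W$.

The even part of $f$ is a polynomial of degree at most $p$ in $b^2$. Chebyshev's extremal inequality on $[\mu^2,1]$ gives

$$f(0)\le\Big(\frac{1+\mu}{1-\mu}\Big)^p\mathcal W\le3\mathcal W.$$

Hence $\mathcal W\ge T/(24p^2)$. ∎

### D.3 Forgetting

Decay replaces $M_l$ by $\gamma M_l+(1-\gamma)I$, which is still a contraction. The function $\Phi(w)=\|w-u\|^2-\|u\|^2$ is convex and vanishes at zero, so $\Phi(\gamma w)\le\gamma\Phi(w)$. Applying Eq. B.2 from the decayed weight gives

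$$\Phi(w_t)\le\gamma\Phi(w_{t-1})+\eta_l\big[(y_t-\langle u,\kappa_t\rangle)^2-(1-\beta_{l,t})f_t^2\big].$$

Unroll this to time $n$ and use $\Phi\ge-\|u\|^2$. We obtain Eq. B.3 with round $t$ weighted by $\gamma^{n-t}$. The rest of Appendix B.1 holds with the same weights.

The weighted key covariance has trace at most $H$. As in Eq. B.7, the discounted regret $\mathcal D_n(U)$ is therefore at most $\mathcal B=\rho D^2+\theta B^2dL(\rho-1)$ whenever $\|U\|_{\mathrm F}\le D$.

We finish with the usual passage from discounted to dynamic regret (see Jacobsen and Cutkosky, 2024). With $\mathcal D_0=0$, the dynamic regret equals

$$\sum_{n=1}^T\big[\mathcal D_n(U_n)-\gamma\mathcal D_{n-1}(U_n)\big]=\mathcal D_T(U_T)+\frac1H\sum_{n<T}\mathcal D_n(U_n)+\gamma\sum_{n<T}\big[\mathcal D_n(U_n)-\mathcal D_n(U_{n+1})\big].$$

The first two terms total at most $(1+T/H)\mathcal B$. Each $\mathcal D_n$ is $(D+B)H$-Lipschitz on the comparator ball, which bounds the last term and proves Eq. 11. ∎
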